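# THE LP RELAXATION OF THE CIRCULAR LAYOUT PROBLEM IS EXACT ONLY UP TO SIX STATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Bozer and Rim (1989) states that a certain linear program solves the *Equi-Distance Circular Layout Problem* for every flow matrix and every number of stations $n\ge4$. It cannot be proved at full strength, because it is false. For each $n\ge7$ we give conserved 0–1 flows for which the program has a feasible solution of cost $9n/2$, while every layout costs at least $5n$.

For the remaining values, $4\le n\le6$, we give a short, self-contained proof of the theorem for arbitrary flows. It consists of a change of variables, a count of tight constraints and one rounding step. The threshold corresponds to a known result of Dridi (1980) on linear orderings, which we reprove rather than assume.

---

When stations are placed around a one-way loop, their order determines how far material must travel. The *Circular Layout Problem* (CLP) asks for the best placement. Bozer and Rim (1989, Theorem 5) assert that a linear program (LP) solves the CLP whenever the sites are equally spaced. They deduce (Theorem 6) that it also solves the CLP with arbitrary spacing whenever flow is conserved.

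In this paper we show that both assertions hold for $4\le n\le6$ and fail for every $n\ge7$. Our proof therefore falls short of the stated theorem, but it covers every $n$ for which that theorem is true. It uses no lemma of the original report, no determinants and no computer enumeration.

## 1. PROBLEM DESCRIPTION

There are $n\ge4$ stations to be assigned to $n$ sites on a loop of length $C$. The flow from station $i$ to station $j$ is $f_{ij}\ge0$. We identify a *layout* with its matrix $D=(d_{ij})$ of clockwise distances between stations. In the Equi-Distance CLP (ED-CLP), neighboring sites are one unit apart, so $C=n$. Flow is *conserved* if inflow equals outflow at every station.

With $i,j,k$ ranging over distinct stations, the relaxation is

$$\text{Min. } Z=\sum_i\sum_{j\ne i}f_{ij}d_{ij}\tag{1}$$

$$\text{(LP)}\qquad\text{s.t. }\sum_{j\ne i}d_{ij}=\frac{n(n-1)}2,\tag{2}$$

$$d_{ij}+d_{ji}=n,\tag{3}$$

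$$n\le d_{ij}+d_{jk}+d_{ki}\le2n.\tag{4}$$

Every equi-distance layout is feasible. This is the program that Bozer and Rim call $LP^0$, or $LP^*$ after eliminating redundant variables and rows. Indeed, given (3), constraint (4) is their precedence constraint $d_{ik}\le d_{ij}+d_{jk}\le d_{ik}+n$. Their column sums follow from (2) and (3), and nonnegativity will follow from Lemma 1. Their basic feasible solutions are the extreme points of (2)–(4).

## 2. LITERATURE REVIEW

Bozer and Rim (1989) argue by inverting an arbitrary basis of the LP. They also report that Kiran, Unal and Karabati observed integer optima for a related relaxation on more than 3,600 random instances. On the other hand, Kouvelis and Kim (1992) prove a unidirectional loop layout problem NP-complete, and Hungerländer, Maier, Pachatz and Truden (2020) model directed circular layout as a linear ordering problem.

The closest earlier work concerns the linear ordering polytope. Dridi (1980) shows that system (6) below describes this polytope if and only if there are at most five elements. Given Lemma 1, our Theorem 1 is equivalent to the positive half of his result. The coordinates in Lemma 1 are essentially those of Katthän (2011). The freedom to choose their root is the symmetry studied by Bolotashvili, Kovalev and Girlich (1999) and Fiorini (2001).

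Three further attributions are from memory. Fiorini and Fishburn (2003) reprove Dridi's theorem in the course of showing that every partial cyclic order on six points can be completed. Brualdi and Hwang (1992) study extreme points through the graph of fractional entries and its transitive orientations, an idea that underlies our rounding step. Lastly, our counterexample is the 3-fence of Grötschel, Jünger and Reinelt (1985), with a station added to conserve flow.

We claim no priority for the threshold. What we offer is a short argument, in which the root is chosen by averaging so that at most five variables are fractional, and an identification of the error in the 1989 report. We have not compared the argument line by line with those of Dridi or of Fiorini and Fishburn.

## 3. THE LP RELAXATION OF THE CIRCULAR LAYOUT PROBLEM

We first remove the equations (2). Let $t_{ijk}=(d_{ij}+d_{jk}+d_{ki})/n$. Choose any station $r$ as the *root*, let $V$ be the set of the other stations, and put

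$$y_{ij}=t_{rij}-1\qquad(i,j\in V,\ i\ne j).\tag{5}$$

In a layout, $y_{ij}=1$ if the trip from $i$ to $j$ passes $r$, and $y_{ij}=0$ otherwise.

**Lemma 1.** For every $n\ge4$ and every root, (5) is an affine bijection from the feasible set of (LP) onto the set of solutions of

$$y_{ij}+y_{ji}=1,\qquad 0\le y_{ij}\le1,\qquad 1\le y_{ij}+y_{jk}+y_{ki}\le2.\tag{6}$$

Moreover, $t_{ijk}=y_{ij}+y_{jk}+y_{ki}$ for $i,j,k\in V$, and $D$ is an equi-distance layout if and only if $y$ is integer.

**Proof.** Write $p_i=d_{ri}$. Matrices satisfying (3) correspond one-to-one to pairs $(p,y)$ with $y_{ij}+y_{ji}=1$, through

$$d_{ri}=p_i,\qquad d_{ir}=n-p_i,\qquad d_{ij}=p_j-p_i+ny_{ij}.\tag{7}$$

This gives the formula for $t_{ijk}$ and turns (4) into the inequalities in (6). Row $r$ of $D$ sums to $\sum_jp_j$, and row $i\in V$ sums to $\sum_jp_j+n(1-p_i+\sum_{j\ne i}y_{ij})$. Hence the row sums are all equal exactly when

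$$p_i=1+\sum_{j\in V\setminus\{i\}}y_{ij}\qquad(i\in V).\tag{8}$$

Their common value is then $(n-1)+\binom{n-1}2=n(n-1)/2$. Thus (2) is equivalent to (8), which determines $p$ from $y$. This proves the bijection.

If $y$ is integer, say that $j$ precedes $i$ when $y_{ij}=1$. By (6) this is a linear order, and by (8) the rank of $i$ is $p_i$. So (7) is the layout that places the stations in this order after $r$. The converse was noted above. ■

In particular, $d_{ri}\ge1$ by (8). Since $r$ is arbitrary, nonnegativity constraints are redundant.

### 3.1. The Equi-Distance CLP with at Most Six Stations

Given a feasible $D$, call a triplet $\{i,j,k\}$ of stations *tight* if $t_{ijk}$ is 1 or 2. The order of the indices does not matter, since $t_{ikj}=3-t_{ijk}$. Let $G$ be the graph on $V$ whose edges are the pairs $ij$ with $0<y_{ij}<1$, that is, the pairs for which $\{r,i,j\}$ is not tight.

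After substituting $y_{ji}=1-y_{ij}$, system (6) has $\binom{n-1}2$ variables and one two-sided inequality for each of the $\binom n3$ triplets. We use two observations.

* **(a)** An extreme point is the only solution of its tight constraints, taken as equations. The tight triplets containing $r$ fix the integer entries of $y$. Those inside $V$ must therefore determine the remaining entries, one unknown for each edge of $G$.
* **(b)** A tight triplet inside $V$ cannot contain exactly one edge of $G$, because its sum $y_{ij}+y_{jk}+y_{ki}$ is an integer.

**Lemma 2.** Let $4\le n\le6$ and let $D$ be an extreme point of (LP). For a suitable root, either $G$ is bipartite, or $G$ has a triangle with a vertex $c$ of degree two such that $G-c$ is bipartite.

**Proof.** By (a), at least $\binom{n-1}2$ triplets are tight, so at most $\binom{n-1}3$ are not. Some station therefore lies in at most $\frac3n\binom{n-1}3\le5$ triplets that are not tight. Take it as the root. Then $G$ has at most five vertices and at most five edges. If $G$ is not bipartite, it is a 5-cycle or contains a triangle.

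Suppose $G$ is a 5-cycle. Its complement is also a 5-cycle, and the 0–1 values of $y$ read around this odd cycle cannot alternate. So the complement has consecutive vertices $i,j,k$ with $y_{ij}=y_{jk}$. Then (6) forces $y_{ki}$ to be an integer, although $ki$ is an edge of $G$. This is a contradiction.

Suppose $G$ contains a triangle. There are at most two other edges, so some vertex $c$ of the triangle has degree two. If $G-c$ were not bipartite, it would contain a second triangle. The two triangles would share an edge, and $G$ would have five edges on four vertices. By (b), only the four triplets among these vertices could give equations for the five unknowns, contrary to (a). ■

**Theorem 1.** For $4\le n\le6$, every extreme point of (LP) is an equi-distance layout. Hence, for these $n$ and any flow matrix, every basic optimal solution of (LP) is an optimal layout for the ED-CLP.

**Proof.** Take the root given by Lemma 2, and let $A$ and $B$ be the two color classes of $G$, or of $G-c$ in the second case. Put $A$ first, then $c$ if present, then $B$. For each edge $ij$ with $i$ before $j$, set $y'_{ij}=0$ and $y'_{ji}=1$. On all other pairs set $y'=y$.

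We check that $y'$ has the same sum as $y$ on each tight triplet inside $V$. This is clear if the triplet contains no edge, and by (b) two cases remain.

*Exactly two edges, $ij$ and $jk$.* The sum $y_{ij}+y_{jk}$ is an integer strictly between 0 and 2, so it is 1. Also $j\ne c$, since the neighbors of $c$ are adjacent. Thus $j$ comes before both $i$ and $k$ or after both, and $y'_{ij}+y'_{jk}=1$ as well.

*Three edges.* The triplet is the unique triangle of $G$, which consists of $c$, a vertex of $A$ and a vertex of $B$. Its sum under $y'$ is 1 or 2, and exchanging $A$ with $B$ exchanges these values. Name the classes so that the sum agrees with that of $y$.

By (a), $y=y'$. So $y$ is integer, and $D$ is a layout by Lemma 1. The last assertion follows because every equi-distance layout is feasible. ■

### 3.2. The Conserved-Flow CLP

For a layout with arbitrary spacing, again let $y_{ij}$ indicate whether the trip from $i$ to $j$ passes $r$.

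**Lemma 3.** If flow is conserved, then every layout on a loop of length $C$ has cost

$$Z=C\Big(\sum_{i\in V}f_{ir}+\sum_{i,j\in V,\ i\ne j}f_{ij}y_{ij}\Big).\tag{9}$$

The same formula, with $C=n$, holds for every feasible solution of (LP).

**Proof.** In both cases (7) holds with $C$ in place of $n$. Substitute it into (1). The coefficient of $p_i$ is the inflow minus the outflow at $i$, which is zero. ■

**Corollary 1.** If $4\le n\le6$ and flow is conserved, then the station sequence of any basic optimal solution of (LP) is optimal for every spacing of the sites.

**Proof.** By (9), $Z/C$ depends only on the cyclic sequence of the stations. Apply Theorem 1. ■

### 3.3. The CLP with Seven or More Stations

**Theorem 2.** For every $n\ge7$ there is a conserved 0–1 flow matrix for which (LP) has a feasible solution of cost $9n/2$, while every layout on a loop of length $n$ costs at least $5n$. For these flows, no optimal solution of (LP) is a layout.

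**Proof.** Name seven of the stations $r,a_1,a_2,a_3,b_1,b_2,b_3$. Put one unit of flow on each of the fifteen arcs

$$r\to b_i,\qquad a_i\to r,\qquad a_i\to b_i,\qquad b_i\to a_j\quad(j\ne i),$$

and no flow elsewhere. Inflow and outflow both equal 3 at $r$, and both equal 2 at each $a_i$ and $b_i$. By (9),

$$Z=n\Big(3+\sum_iy_{a_ib_i}+\sum_{i\ne j}y_{b_ia_j}\Big).$$

In a layout, each of the three closed routes $a_i\to b_i\to a_j\to b_j\to a_i$ $(i<j)$ must pass $r$, and so contains an arc with $y=1$. No arc belongs to all three routes. Hence at least two of their arcs have $y=1$, and $Z\ge5n$.

Now set $y_{b_ia_j}=0$ and $y_{a_jb_i}=1$ for $i\ne j$, and set all other entries of $y$ to $1/2$. A sum $y_{uv}+y_{vw}+y_{wu}$ has at most one zero term. Indeed, any two of its arcs are consecutive, whereas every zero arc starts at some $b_i$ and ends at some $a_j$. The sum is therefore at least 1. The same holds for the reversed triangle, so the sum is at most 2. Thus (6) holds, and Lemma 1 gives a feasible solution with $Z=n(3+3/2)=9n/2$. ■

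For $n=7$ this solution is displayed in Table I, where it can be checked directly against the original constraints. It costs 31.5, while every layout costs at least 35.

The flows fit the manufacturing model of the report. Take $r$ as the only input/output station, and use three job types with routings $r,b_i,a_{i+1},b_{i+1},a_i,r$ (indices modulo 3). Nor do the zero flows matter: adding 1 to every $f_{ij}$, $i\ne j$, changes all costs by the same constant, by (3).

Theorem 2 refutes Theorems 5 and 6 of Bozer and Rim. The Appendix shows that Table I is a basic solution, which also refutes their Theorems 2, 3 and 4, and it traces the error to their Lemma 5.

## 4. CONCLUSIONS

For $n\ge4$, the LP relaxation solves the ED-CLP for all flow matrices if and only if $n\le6$. The same threshold applies to conserved flows. For larger $n$ the LP still gives a lower bound for the ED-CLP, and by Lemma 1 it becomes an exact formulation when the variables $y_{ij}$ are required to be integer.

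No polynomial-time repair for all $n$ exists unless P = NP. Given a digraph on $V$, put a unit flow on each arc and restore conservation with flows to and from a new station $r$. By (9), an optimal layout orders $V$ with as few backward arcs as possible. This is the minimum feedback arc set problem, which is NP-hard (Karp 1972).

## Appendix

**The error in the original proof.** Consider a basis of $LP^*$ and the precedence rows whose slack variables are nonbasic. By Cramer's rule, Lemma 5 of Bozer and Rim amounts to saying that every other precedence row is a combination of these rows with coefficients $0$ or $\pm1$. Its proof appeals to their Lemma 1, which treats only dependencies among the triplets of four stations. Longer dependencies can have other coefficients, as we now show.

Let $n=7$, and write $t(i,j,k)$ for $t_{ijk}$. In Table I the following fifteen triplets have $t=1$:

$$(r,b_i,a_j)\ \ (i\ne j),\qquad(a_i,b_i,a_j)\ \ (i\ne j),\qquad(a_i,b_i,b_j)\ \ (i<j).$$

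For any matrix satisfying (3), equation (7) gives

$$M_{ij}:=t(a_i,b_i,a_j)+t(a_j,b_j,a_i)-t(r,b_i,a_j)-t(r,b_j,a_i)=y_{a_ib_i}+y_{a_jb_j}-1.$$

The fifteen equations $t=1$ determine all fifteen variables. The first group gives $y_{b_ia_j}=0$. The equations $M_{12}=M_{13}=M_{23}=0$ give $y_{a_ib_i}=1/2$. The second and third groups then give $y_{a_ja_i}=y_{b_ib_j}=1/2$. So these fifteen rows are independent, and Table I is the basic feasible solution in which their slacks are nonbasic. However,

$$t(r,a_1,b_1)=\tfrac32+\tfrac12\,(M_{12}+M_{13}-M_{23}).$$

The unique expression of this row in terms of the fifteen therefore has twelve coefficients equal to $\pm1/2$, contrary to their Lemma 5.

**Table I.** A basic feasible solution for $n=7$ that is not a layout.

| $d_{ij}$ | $r$ | $a_1$ | $a_2$ | $a_3$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|---|---|---|
| $r$ | 0 | 4.5 | 4.5 | 4.5 | 2.5 | 2.5 | 2.5 |
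| $a_1$ | 2.5 | 0 | 3.5 | 3.5 | 1.5 | 5 | 5 |
| $a_2$ | 2.5 | 3.5 | 0 | 3.5 | 5 | 1.5 | 5 |
| $a_3$ | 2.5 | 3.5 | 3.5 | 0 | 5 | 5 | 1.5 |
| $b_1$ | 4.5 | 5.5 | 2 | 2 | 0 | 3.5 | 3.5 |
| $b_2$ | 4.5 | 2 | 5.5 | 2 | 3.5 | 0 | 3.5 |
| $b_3$ | 4.5 | 2 | 2 | 5.5 | 3.5 | 3.5 | 0 |
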